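\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\wid}{wid}

\begin{document}

\title{Consistent Subspaces of Position Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the grid embedding of position spaces extends to inconsistent data. A position space, as defined by Assaf, Davot, Lardeux and Saubion, orders tokens within rows and within columns, and it embeds in a grid exactly when it is consistent. We consider spaces with $n$ tokens, at most $\Delta$ in each row or column, in which no two tokens share both a row and a column. Every such space has a consistent subspace with $\Omega(\max\{n^{2/3},n/\Delta^{2/3}\})$ tokens, and a randomized polynomial-time algorithm reaches this size in expectation. We construct examples showing that both bounds are tight. Our main result is a matching computational lower bound. For every sufficiently large fixed $\Delta$, it is NP-hard under randomized reductions to distinguish spaces in which $n/5$ tokens are consistent from spaces in which only $O(n/\Delta^{2/3})$ are. The best approximation ratio is therefore $\Theta(\Delta^{2/3})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the Unique Games Conjecture, $n/5$ can be replaced by $(1-\varepsilon)n$ for every $\varepsilon>0$.
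\end{abstract}

\section{Introduction}

Qualitative descriptions of a layout are usually produced by imperfect tools, so they may contain contradictions. A reasoning method is more useful if it can still recover a large coherent part of such a description. We study this question for the \emph{position spaces} of Assaf, Davot, Lardeux and Saubion~\cite{ADLS}, in which tokens are ordered from left to right within rows and from top to bottom within columns.

These authors prove that a position space can be embedded in a grid if and only if it is consistent, and they compute the embedding in linear time. They contrast this with pattern matching, which they show to be NP-complete. Their positive result is all-or-nothing: four badly ordered tokens are enough for the algorithm to reject the whole input. The natural improvement is to discard some tokens and embed the others. How many tokens can always be kept? And if most of them can be kept, can a large consistent part be found?

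We answer both questions up to constant factors, and the answers coincide. If rows and columns have at most $\Delta$ tokens, keeping one token per row saves a fraction $1/\Delta$. The fraction that can always be saved turns out to be of order $\Delta^{-2/3}$. Under the complexity assumptions stated below, an efficient algorithm cannot guarantee a larger order even on inputs that are almost consistent.

\paragraph{Contributions.}
All our results concern \emph{simple} position spaces, in which no two tokens share both a row and a column. Let $n$ be the number of tokens, let $\Delta$ bound the lengths of rows and columns, and let $\alpha$ be the size of a largest consistent subspace. We prove the following:
\begin{itemize}
\item the bound $\alpha\ge\frac1{144}\max\{n^{2/3},n\Delta^{-2/3}\}$, reached in expectation by a randomized polynomial-time algorithm (Theorem~\ref{thm:lower});
\item the existence of spaces with $\alpha<4n^{2/3}$, and of spaces with $\alpha<4n\Delta^{-2/3}$ in which all subspaces up to any prescribed size are consistent (Theorem~\ref{thm:upper} and Corollary~\ref{cor:examples});
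\item for an absolute constant $C$ and every large fixed $\Delta$, the NP-hardness under randomized reductions of distinguishing $\alpha\ge n/5$ from $\alpha\le Cn\Delta^{-2/3}$ (Theorem~\ref{thm:hard});
\item assuming the Unique Games Conjecture, the same hardness with $(1-\varepsilon)n$ in place of $n/5$, where $\varepsilon>0$ is arbitrary and independent of $\Delta$ (Theorem~\ref{thm:hard}).
\end{itemize}

We have not tried to optimize the constants. The hardness proof uses three published theorems, stated as Facts~\ref{fact:ug}--\ref{fact:brackets}. Its first half adapts a method of Guruswami, Manokaran and Raghavendra~\cite{GMR}.

\paragraph{Organization.}
Section~\ref{sec:def} defines consistent subspaces. Section~\ref{sec:embed} gives the algorithm and the matching examples. The computational lower bound is proved in Section~\ref{sec:hard}. Section~\ref{sec:related} compares our results with earlier work on monotone arrays, ordering problems and constraint satisfaction.

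\section{Consistent Subspace}
\label{sec:def}

We write $[k]=\{1,\dots,k\}$. The notions of position space and consistency are those of~\cite{ADLS}, which we recall in an equivalent form.

\subsection{Position Spaces and Their Shapes}

\begin{definition}[Position Space]
A position space $\Pi=(\T,<_h,<_v)$ consists of a finite set of tokens and two strict partial orders, each a disjoint union of chains. The maximal chains of $<_h$ are the \emph{rows} and those of $<_v$ are the \emph{columns}.
\end{definition}

A \emph{line} is a row or a column, and its length $|\ell|$ is its number of tokens. The row and the column of a token $t$ are denoted by $r(t)$ and $c(t)$.

\begin{definition}[Simple Space, Shape]
A position space is \emph{simple} if a row and a column never have two tokens in common. Its \emph{shape} is then the bipartite graph on the rows and the columns with an edge $r(t)c(t)$ for each token $t$.
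\end{definition}

Every consistent space is simple. Some assumption of this kind is needed for our bounds: if all tokens lie in one row and also in one column, no two of them are consistent.

\subsection{Consistency of a Subspace}

A set $S\subseteq\T$ induces a position space, called a \emph{subspace}, whose lines are the nonempty intersections of $S$ with the lines of $\Pi$. By~\cite[Section~3]{ADLS}, a space is consistent if and only if it has a rows/columns (R/C) embedding. We take this characterization as our definition.

\begin{definition}[Consistent Set]
\label{def:consistent}
A set $S\subseteq\T$ is \emph{consistent} if there are real coordinates $x_r$ for the rows and $y_c$ for the columns such that, for all $t,t'\in S$,
\[
t<_h t'\ \Rightarrow\ y_{c(t)}<y_{c(t')}
\qquad\text{and}\qquad
t<_v t'\ \Rightarrow\ x_{r(t)}<x_{r(t')}.
\]
The largest size of a consistent set is denoted by $\alpha(\Pi)$.
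\end{definition}

Since the inequalities are strict, the coordinates may be taken pairwise distinct. Replacing them by their ranks gives an R/C embedding of the subspace.

\begin{example}[from~\cite{ADLS}]
Let $t_1<_h t_2$, $t_4<_h t_3$, $t_1<_v t_3$ and $t_2<_v t_4$. The two rows order the two columns in opposite ways, so the space is inconsistent. Any three tokens are consistent, hence $\alpha=3$.
\end{example}

\begin{property}[Forests]
\label{prop:forest}
In a simple space, a set of tokens that forms a forest in the shape is consistent.
\end{property}

\begin{proof}
We use induction on the size of the set $S$. If $S\neq\emptyset$, some token $t$ is the only token of $S$ on one of its lines, say on its column $c$. Take coordinates for $S\setminus\{t\}$. No constraint of $S\setminus\{t\}$ involves $y_c$, so we may choose $y_c$ to put $t$ at its place in its row.
\end{proof}

\section{Partial Rows/Columns Embedding}
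\label{sec:embed}

Throughout this section, $\Pi$ is a simple space with $n\ge1$ tokens. Our algorithm chooses the coordinates at random. Each line proposes a window for each of its tokens, and a token is a candidate if it falls in both of its windows. The widths of the windows are governed by one number per line.

\begin{definition}[Scale]
A \emph{scale} assigns a number $s_\ell\in\{1,2,4,8,\dots\}$ to each line $\ell$. The \emph{weight} of a token is $w_t=1/(s_{r(t)}s_{c(t)})$, and $w(S)$ is the total weight of a set $S$. The scale is \emph{admissible} if $w(\ell)\le 2s_\ell$ for every line. For $t\in\ell$, we write $b_\ell(t)$ for the total weight of the tokens that precede $t$ on $\ell$. Two distinct tokens of a line $\ell$ are \emph{close} if their values of $b_\ell$ differ by less than $1/2$.
\end{definition}

\begin{algorithm}[ht]
\caption{Partial R/C embedding}
\label{alg:partial}
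\DontPrintSemicolon
\KwIn{A simple position space and an admissible scale}
\KwOut{A consistent set of tokens}
choose every $x_r$ and every $y_c$ independently and uniformly in $[0,1)$\;
for each line $\ell$, choose $o_\ell$ independently and uniformly in $[-s_\ell,3s_\ell)$\;
call a token $t$, with row $r$ and column $c$, a \emph{candidate} if both $s_ry_c+o_r-b_r(t)$ and $s_cx_r+o_c-b_c(t)$ lie in $[0,1/2)$\;
\Return{the candidates that are close to no other candidate}\;
\end{algorithm}

\begin{lemma}
\label{lem:round}
Algorithm~\ref{alg:partial} returns a consistent set of expected size at least $w(\T)/86$.
\end{lemma}

\begin{proof}
Let $t<_h t'$ be two returned tokens of a row $r$. They are not close, so
\[
s_ry_{c(t)}+o_r<b_r(t)+\tfrac12\le b_r(t')\le s_ry_{c(t')}+o_r .
\]
Thus $y_{c(t)}<y_{c(t')}$. Columns are symmetric, so the returned set is consistent.

Now fix a token $t$ with row $r$ and column $c$. We have $0\le b_r(t)\le2s_r$. Hence, whatever $y_c$ is, the offsets $o_r$ that satisfy the first condition of line~3 form an interval of length $1/2$ inside $[-s_r,3s_r)$. This condition therefore has probability $1/(8s_r)$ over $o_r$. Likewise, the second has probability $1/(8s_c)$ over $o_c$. So $t$ is a candidate with probability $w_t/64$.

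Condition on values of $x_r,o_r,y_c,o_c$ that make $t$ a candidate. Let $t'\neq t$ lie in $r$. Since $\Pi$ is simple, its column $c'$ differs from $c$. The first condition for $t'$ has probability at most $1/(2s_r)$ over $y_{c'}$, and the second has probability $1/(8s_{c'})$ over $o_{c'}$. So $t'$ is a candidate with conditional probability at most $w_{t'}/16$.

The tokens of $r$ that are equal or close to $t$ are consecutive. All of them but the last have total weight less than $1$, and the last has weight at most $1$. The same arguments apply to $c$. Hence $t$ is close to another candidate with conditional probability at most $(2+2)/16$. It is returned with probability at least $\frac34\cdot w_t/64\ge w_t/86$.
\end{proof}

The probabilities above remain valid if all random numbers are restricted to multiples of $1/(2\max_\ell s_\ell)$, so real arithmetic is not needed. It remains to choose the scale.

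\begin{lemma}
\label{lem:scale}
Let $L$ be the number of lines. One can compute in polynomial time an admissible scale such that
\[
3\sum_{t\in\T}\bigl(|r(t)|\,|c(t)|\bigr)^{-1/3}\le 5\,w(\T)+L .
\]
\end{lemma}

\begin{proof}
Let $F=w(\T)+\sum_\ell s_\ell$. Start with $s_\ell=1$ for all lines, so that $F\le3n$. As long as it strictly decreases $F$, double some $s_\ell$ or halve some $s_\ell\ge2$. All the $s_\ell$ stay at most $3n$. Thus $F$ is always a multiple of $1/d^2$, where $d$ is the largest power of two not exceeding $3n$, and the process stops after at most $27n^3$ steps.

Doubling $s_\ell$ changes $F$ by $s_\ell-w(\ell)/2$, so the final scale is admissible. Halving $s_\ell$ changes $F$ by $w(\ell)-s_\ell/2$, so at the end each line has $s_\ell=1$ or $s_\ell\le2w(\ell)$. Each token lies on two lines, hence $F\le5w(\T)+L$. On the other hand, the inequality of arithmetic and geometric means gives
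\[
F=\sum_{t\in\T}\left(\frac1{s_{r(t)}s_{c(t)}}+\frac{s_{r(t)}}{|r(t)|}+\frac{s_{c(t)}}{|c(t)|}\right)
\ge3\sum_{t\in\T}\bigl(|r(t)|\,|c(t)|\bigr)^{-1/3}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:lower}
Given a simple position space with $n$ tokens and lines of length at most $\Delta$, a randomized polynomial-time algorithm returns a consistent set of expected size at least
\[
\frac1{144}\sum_{t\in\T}\bigl(|r(t)|\,|c(t)|\bigr)^{-1/3}\ \ge\ \frac1{144}\max\bigl\{n^{2/3},\,n\Delta^{-2/3}\bigr\}.
\]
\end{theorem}

\begin{proof}
Taking one token per row, or one token per column, gives a forest with at least $L/2$ tokens. It is consistent by Property~\ref{prop:forest}. We return the larger of this set and the output of Algorithm~\ref{alg:partial} for the scale of Lemma~\ref{lem:scale}. If $A$ is the expected size of the result, then $5w(\T)+L\le(5\cdot86+2)A=432A$. This proves the first bound.

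Each term of the sum is at least $\Delta^{-2/3}$. Moreover, $|r(t)|\,|c(t)|$ counts the pairs $(t',t'')$ with $t'\in r(t)$ and $t''\in c(t)$. In a simple space such a pair determines $t$, so the average of $|r(t)|\,|c(t)|$ over all tokens is at most $n$. By convexity, the sum is at least $n\cdot n^{-1/3}$.
\end{proof}

We next show that Theorem~\ref{thm:lower} is tight, up to a constant factor, on every regular shape.

\begin{theorem}
\label{thm:upper}
Every simple $\Delta$-regular bipartite graph with $n\ge1$ edges is the shape of a position space $\Pi$ with $\alpha(\Pi)<4n\Delta^{-2/3}$.
\end{theorem}

\begin{proof}
There are $m=n/\Delta$ rows and $m$ columns. Order each line independently and uniformly at random, and let $k=\lceil4m\Delta^{1/3}\rceil$. It suffices to show that, with positive probability, no set of $k$ tokens is consistent.

Pairwise distinct coordinates induce a \emph{reference order} on each line: a row is sorted by $y_{c(t)}$ and a column by $x_{r(t)}$. We first count the possible systems of reference orders. Join two columns when some row meets both. This graph has maximum degree less than $\Delta^2$, and the reference orders of the rows are determined by an acyclic orientation of it. An acyclic orientation is determined by its out-degrees, because two distinct orientations with equal out-degrees differ on a directed cycle. This leaves at most $\Delta^{2m}$ possibilities for the rows, and at most $\Delta^{4m}$ systems in total.

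Fix a system and a set $S$ of $k$ tokens, with $d_\ell$ tokens on line $\ell$. The random orders agree with the reference orders on $S$ with probability $\prod_\ell1/d_\ell!$. By $d!\ge(d/e)^d$ and the convexity of $d\ln d$, this is at most $(em/k)^{2k}$. So a consistent set of size $k$ exists with probability at most
\[
\Delta^{4m}\Bigl(\frac{em\Delta}{k}\Bigr)^{k}\Bigl(\frac{em}{k}\Bigr)^{2k}
\le\Delta^{4m}\Bigl(\frac{e^3}{64}\Bigr)^{k}
\le\exp\bigl(4m(\ln\Delta-1.15\,\Delta^{1/3})\bigr).
\]
This is less than $1$, since $\ln\Delta\le(3/e)\Delta^{1/3}<1.11\,\Delta^{1/3}$.
\end{proof}

\begin{corollary}
\label{cor:examples}
For every square $n$, some simple space with $n$ tokens has $\alpha<4n^{2/3}$. For all $\Delta$ and $g$, some simple space with lines of length $\Delta$ has $\alpha<4|\T|\Delta^{-2/3}$, although each of its sets of at most $g$ tokens is consistent.
\end{corollary}

\begin{proof}
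For the first claim, apply Theorem~\ref{thm:upper} to a complete bipartite graph with $\Delta=\sqrt n$. For the second, apply it to a $\Delta$-regular bipartite graph of girth greater than $g$ and use Property~\ref{prop:forest}. Such a graph is obtained as the bipartite double cover of a regular graph of large girth~\cite{ErdosSachs}.
\end{proof}

These examples limit what can be kept in the worst case. They leave open whether an algorithm can do better on the inputs that do have a large consistent subspace.

\section{Largest Consistent Subspace}
\label{sec:hard}

We now study the following problem for a fixed $\Delta$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textsc{Largest Consistent Subspace}\\[0.4em]
\textbf{Input:} a simple position space with lines of length at most $\Delta$.\\[0.2em]
\textbf{Task:} find a consistent set of tokens of maximum size.
\end{minipage}}
\end{center}

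A \emph{unique game} $\mathcal G$ consists of a bipartite multigraph with sides $W$ and $U$, a rational probability distribution on its edges, and a permutation $\pi_e$ of an alphabet $[R]$ for each edge $e$. A labeling $\lambda:W\cup U\to[R]$ satisfies $e=(w,u)$ if $\pi_e(\lambda(w))=\lambda(u)$. The value $\val(\mathcal G)$ is the maximum, over all labelings, of the probability that a random edge is satisfied. We use the following consequence of the 2-to-2 Games Theorem.

\begin{fact}[\cite{DKKMS,KMS}]
\label{fact:ug}
For every sufficiently small $\eta>0$ there is an $R$ such that, for unique games with alphabet $[R]$, it is NP-hard to distinguish $\val(\mathcal G)\ge\frac12-\eta$ from $\val(\mathcal G)\le\eta$.
\end{fact}

The Unique Games Conjecture~\cite{Khot} is the same statement with $1-\eta$ in place of $\frac12-\eta$.

The reduction has two steps. We first turn a game into a one-dimensional object, called a ruler system. We then cross two copies of this object, one for each alignment relation, and sample a position space from the result.

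\subsection{Ruler Systems}

\begin{definition}[Ruler System]
A \emph{ruler system} consists of a finite set $V$ of points, a finite probability space $Z$ of rulers, and a probability distribution $\mu_{z,a}$ on $V$ for each ruler $z$ and each \emph{mark} $a\in[\Delta]$.
\begin{itemize}
\item It is \emph{$\gamma$-ordered} if there are a map $p:V\to\mathbb R$ and possibly empty sets $I_{z,a}\subseteq\mathbb R$ with two properties. For $a<a'$, every element of $I_{z,a}$ is smaller than every element of $I_{z,a'}$. For every $a$, a random $z$ and a point $v\sim\mu_{z,a}$ satisfy $p(v)\in I_{z,a}$ with probability at least $\gamma$.
\item Given four linear orders on $V$, a \emph{corner} is an intersection of four initial segments, one from each order. The system is \emph{$\delta$-blind} if, for any four orders and every $a$,
\[
\E_z\ \max_{B\text{ corner}}\ |\mu_{z,a}(B)-\mu_{z,1}(B)|\le\delta .
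\]
\end{itemize}
\end{definition}

Intuitively, in an ordered system the marks of a ruler appear from left to right along a single axis. In a blind system, even four axes together cannot tell the marks apart.

\begin{construction}[Ruler System of a Game]
\label{con:ruler}
Fix a rational $\rho\in(0,1)$ and integers $M>\Delta$ and $D\ge1$. Let $\Omega=\{0,\dots,M-1\}^D$ be a set of words and let $\Theta=\Omega\times[D]$, both with the uniform distribution. For $\theta=(\omega,s)\in\Theta$ and $a\in[\Delta]$, define two random words.
\begin{itemize}
\item $P_a(\theta)$ starts with $\omega_1,\dots,\omega_{s-1},(\omega_s+a)\bmod M$, and its remaining letters are uniform and independent.
\item $Q_a(\theta)$ is $P_a(\theta)$ with probability $\rho$, and a uniform word otherwise.
\end{itemize}
Given a unique game $\mathcal G$, let $V=U\times\Omega^R$ and $Z=W\times\Theta^R$. In a random ruler $z=(w,\theta_1,\dots,\theta_R)$, the vertex $w$ is the endpoint of a random edge and the $\theta_i$ are uniform and independent. For $\xi\in\Omega^R$ and an edge $e$, define $\xi^e$ by $(\xi^e)_{\pi_e(i)}=\xi_i$. To sample from $\mu_{z,a}$:
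\begin{itemize}
\item choose a random edge $e=(w,u)$, conditioned on its endpoint $w$;
\item choose $\xi_i\sim Q_a(\theta_i)$ independently for $i\in[R]$, and output $(u,\xi^e)$.
\end{itemize}
\end{construction}

Vertices of probability zero are discarded beforehand. For fixed parameters and fixed $R$, the construction takes polynomial time.

\begin{property}
\label{prop:ordered}
The system of Construction~\ref{con:ruler} is $\gamma$-ordered for $\gamma=\rho\,(1-\Delta/M)\val(\mathcal G)$.
\end{property}

\begin{proof}
Let $\lambda$ be an optimal labeling, and read each word as an integer with $D$ digits in base $M$. Set $p(u,\xi)=\xi_{\lambda(u)}$. For a ruler $z=(w,\theta_1,\dots,\theta_R)$ with $\theta_{\lambda(w)}=(\omega,s)$, let $I_{z,a}$ be the set of words starting with $\omega_1,\dots,\omega_{s-1},\omega_s+a$. This set is empty if $\omega_s+a\ge M$. The sets $I_{z,a}$ increase with $a$.

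We have $p(v)\in I_{z,a}$ as soon as three independent events occur: $e$ is satisfied, $\xi_{\lambda(w)}$ is drawn from $P_a(\theta_{\lambda(w)})$, and $\omega_s+a<M$. Their probabilities are $\val(\mathcal G)$, $\rho$ and at least $1-\Delta/M$.
\end{proof}

To prove blindness, we need some standard notation. All norms are $L^2$ norms for the uniform distribution, or the associated operator norms. A function $f$ on $\Omega^R$ has an orthogonal decomposition $f=\sum_{J\subseteq[R]}f_J$, where $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them. The same holds on $\Theta^R$. The noise operator is $T_\rho f=\sum_J\rho^{|J|}f_J$. Equivalently, it averages $f$ after resampling each coordinate with probability $1-\rho$. The influence of coordinate $i$ on $f$ is $\sum_{J\ni i}\|f_J\|^2$.

\begin{fact}[{\cite[Theorem~4.4]{MOO}}]
\label{fact:moo}
For every finite set $\Omega$, every $\rho\in(0,1)$ and every $\zeta>0$, there is $\tau\in(0,1)$ such that, for all $R$, every $g:\Omega^R\to[0,1]$ whose influences are at most $\tau$ satisfies $\langle g,T_\rho g\rangle\le(\E g)^{2/(1+\rho)}+\zeta$.
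\end{fact}

In~\cite{MOO}, the main term is the noise stability of a Gaussian half-space of measure $\E g$. It is at most $(\E g)^{2/(1+\rho)}$ by Gaussian hypercontractivity.

Let $N_i(f)=\sum_{J\ni i}\rho^{|J|}\|f_J\|^2$ be the influence of $i$ on $T_{\sqrt\rho}f$. Then $\sqrt{N_i}$ is a seminorm and $N_i(f)\le\|f\|^2$. Since $j\rho^j\le1/(1-\rho)$ for all $j\ge0$, we also have
\begin{equation}
\label{eq:total}
\sum_iN_i(f)\le\|f\|^2/(1-\rho).
\end{equation}

We view $P_a$ and $Q_a$ as operators from functions on $\Omega$ to functions on $\Theta$, by setting $(P_af)(\theta)=\E f(P_a(\theta))$, and similarly for $Q_a$. If $\theta$ is uniform, then so is the word $P_a(\theta)$. Hence $P_a$ preserves constants and means, and has norm at most $1$. Moreover, $Q_a^{\otimes R}=P_a^{\otimes R}T_\rho$.

\begin{lemma}
\label{lem:operator}
For all $a$ and $R$, we have $\|Q_a^{\otimes R}-Q_1^{\otimes R}\|\le\kappa$, where $\kappa=\dfrac{2}{(1-\rho)\sqrt D}$.
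\end{lemma}

\begin{proof}
Let $f$ be a function on $\Omega$, and let $f^{(s)}$ be its conditional expectation given the first $s$ letters. The differences $d_s=f^{(s)}-f^{(s-1)}$ are pairwise orthogonal, and $\sum_s\|d_s\|^2\le\|f\|^2$. Write $\omega^{s,a}$ for the word obtained by adding $a$ modulo $M$ to the $s$-th letter of $\omega$. Then $(P_af)(\omega,s)=f^{(s)}(\omega^{s,a})$. Since $f^{(s-1)}$ does not depend on the $s$-th letter,
\[
(P_af-P_1f)(\omega,s)=d_s(\omega^{s,a})-d_s(\omega^{s,1}).
\]
It follows that $\|P_af-P_1f\|^2\le\frac4D\sum_s\|d_s\|^2$, so $\|P_a-P_1\|\le2/\sqrt D$.

Both $Q_a^{\otimes R}$ and $Q_1^{\otimes R}$ send the $J$-component on $\Omega^R$ into the $J$-component on $\Theta^R$. They act there as $\rho^{|J|}P_a^{\otimes J}$ and $\rho^{|J|}P_1^{\otimes J}$. Changing one factor at a time bounds the norm of their difference on this component by $|J|\rho^{|J|}\cdot2/\sqrt D\le\kappa$. The lemma follows by orthogonality.
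\end{proof}

\begin{lemma}
\label{lem:blind}
For all $\Delta,\rho,M$ and $\delta>0$, there are $D$ and $\eta>0$, independent of $R$, such that the system of Construction~\ref{con:ruler} is $\delta$-blind whenever $\val(\mathcal G)\le\eta$.
\end{lemma}

\begin{proof}
Let $\beta=2/(1+\rho)>1$. We choose the constants in the following order.
\begin{itemize}
\item Choose an integer $k$ such that $\psi=\bigl(8k(2/k)^\beta\bigr)^{1/2}$ is at most $\delta/24$.
\item Choose $D$ such that $k^4\kappa\le\delta/3$ and $|\Omega|\ge k$.
\item Let $\tau$ be given by Fact~\ref{fact:moo} for $\zeta=(2/k)^\beta$.
\item Set $h=\lceil16/\tau\rceil$, $\Lambda=32(h+1)^2/((1-\rho)\tau)$ and $\eta=\delta\tau/(6\Lambda)$.
\end{itemize}

Fix four orders on $V$ and a mark $a$. For $w\in W$ and $A\subseteq V$, let $f_{w,A}(\xi)$ be the probability that $(u,\xi^e)\in A$, where $e=(w,u)$ is a random edge at $w$. For a ruler $z=(w,\theta)$ with $\theta\in\Theta^R$, we have
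\begin{equation}
\label{eq:mu}
\mu_{z,a}(A)=(Q_a^{\otimes R}f_{w,A})(\theta).
\end{equation}
The map $A\mapsto\E f_{w,A}$ is a probability measure on $V$ in which each point has measure at most $|\Omega|^{-R}\le1/k$. We can therefore cut each of the four orders into at most $k$ intervals of measure at most $2/k$. We call these intervals the \emph{blocks} of $w$. The vertex $w$ is \emph{good} if $N_i(f_{w,A})\le\tau$ for all its blocks $A$ and all $i$, and \emph{bad} otherwise.

\medskip\noindent\emph{Good vertices.}
Let $w$ be good. A \emph{cell} is an intersection of four blocks, one from each order. An initial segment is a union of blocks together with a part of one more block. So a corner $B$ is the disjoint union of some cells and of a set covered by four blocks. This gives
\[
|\mu_{z,a}(B)-\mu_{z,1}(B)|\le\sum_{A\text{ cell}}|\mu_{z,a}(A)-\mu_{z,1}(A)|
+4\max_{A\text{ block}}\mu_{z,a}(A)+4\max_{A\text{ block}}\mu_{z,1}(A).
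\]
The right-hand side does not depend on $B$, and we average it over $\theta$. By \eqref{eq:mu} and Lemma~\ref{lem:operator}, the sum contributes at most $k^4\kappa$. For a block $A$, Fact~\ref{fact:moo} applied to $g=T_{\sqrt\rho}f_{w,A}$ yields
\[
\E_\theta\,\mu_{z,a}(A)^2\le\|T_\rho f_{w,A}\|^2=\langle g,T_\rho g\rangle\le2(2/k)^\beta,
\]
and the same holds for the mark $1$. There are at most $4k$ blocks, so each maximum has mean at most $\psi$. The total is at most $k^4\kappa+8\psi\le2\delta/3$.

\medskip\noindent\emph{Bad vertices.}
It remains to show that $w$ is bad with probability at most $\delta/3$. For $u\in U$ and $A\subseteq V$, let $A_u=\{\xi:(u,\xi)\in A\}$. The \emph{list} of $u$ is the set of all $i$ such that $N_i(\mathbf 1_{A_u})\ge\tau/2$ for some interval $A$ of one of the four orders.

We claim that a list has at most $\Lambda$ elements. The set $A_u$ is an interval of the order induced on $\{u\}\times\Omega^R$, delimited by two cut positions between $0$ and $|\Omega|^R$. Round both positions down to numbers of the form $\lfloor j|\Omega|^R/h\rfloor$ with $0\le j\le h$. This changes $\mathbf 1_{A_u}$ by a function of squared norm at most $2/h\le\tau/8$. If $N_i(\mathbf 1_{A_u})\ge\tau/2$, the rounded indicator therefore has $N_i\ge(\sqrt{\tau/2}-\sqrt{\tau/8})^2=\tau/8$. There are at most $4(h+1)^2$ rounded sets. By \eqref{eq:total}, each has at most $8/((1-\rho)\tau)$ such coordinates, which proves the claim.

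Label each bad $w$ with an $i$ such that $N_i(f_{w,A})>\tau$ for one of its blocks $A$. Label each $u$ with a uniform element of its list, and label the remaining vertices arbitrarily. For a bad $w$, the convexity of $N_i$ gives
\[
\tau<N_i(f_{w,A})\le\E_{e=(w,u)}\,N_{\pi_e(i)}(\mathbf 1_{A_u}).
\]
The terms on the right are at most $1$, so $\pi_e(i)$ belongs to the list of $u$ with probability at least $\tau/2$. Hence $\eta\ge\val(\mathcal G)\ge\Pr[w\text{ is bad}]\cdot\tau/(2\Lambda)$, that is, $\Pr[w\text{ is bad}]\le\delta/3$.
\end{proof}

\subsection{From Ruler Systems to Position Spaces}

In this subsection, $\Delta=K^3$ for an integer $K$. Each line will carry a ruler, which orders its own tokens, and a point, which is seen by the rulers of the lines that cross it.

\begin{construction}[Sampled Position Space]
\label{con:space}
Consider a ruler system and $\varepsilon>0$. Set $H=2K^2|Z||V|$, and let $m$ be the least multiple of $3000$ with $m\ge\max\{H^2,9000/\varepsilon^2\}$. A \emph{type} is an element of $Z\times V$. Consider the following experiment.
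\begin{itemize}
\item Choose independently two random rulers $z,z'$ and two uniform marks $a,b$.
\item Choose independently $v\sim\mu_{z,a}$ and $v'\sim\mu_{z',b}$.
\item The \emph{row type} is $(z,v')$ and the \emph{column type} is $(z',v)$.
\end{itemize}
The two types have the same distribution, denoted by $q$. For each type $\sigma$, create $m_\sigma=\Delta(\lfloor mq(\sigma)/\Delta\rfloor+1)$ rows and $m_\sigma$ columns of type $\sigma$. A \emph{draw} $(r,c,a,b)$ is obtained by running the experiment, then choosing a uniform row $r$ of the row type and a uniform column $c$ of the column type.

Make $n_0=\Delta m/3000$ independent draws. Two draws \emph{clash} if they have the same $(r,a)$, the same $(c,b)$ or the same $(r,c)$. The tokens of $\Pi$ are the draws that clash with no other draw. The token $(r,c,a,b)$ lies in row $r$ and column $c$. Each row is ordered by increasing $a$ and each column by increasing $b$.
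\end{construction}

Note that $m_\sigma\ge\max\{\Delta,mq(\sigma)\}$. There are at most $m+\Delta|Z||V|\le2m$ rows, and as many columns. Lines that receive no token are not part of $\Pi$, but we keep them in the analysis. Let $n$ be the number of tokens.

\begin{property}
\label{prop:space}
The space $\Pi$ is simple and its lines have length at most $\Delta$. With probability at least $0.9$, we have $n\ge0.99\,n_0$.
\end{property}

\begin{proof}
The first claim holds because tokens do not clash. In a draw, a given row $r$ has probability at most $1/m$. The mark $a$ is independent of the row, so a given pair $(r,a)$ has probability at most $1/(m\Delta)$. The same holds for $(c,b)$. It also holds for $(r,c)$, since every type has at least $\Delta$ columns. So a draw clashes with probability at most $3n_0/(m\Delta)=1/1000$, and Markov's inequality concludes.
\end{proof}

\begin{lemma}
\label{lem:complete}
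If the ruler system is $\gamma$-ordered, then with probability at least $0.8$,
\[
\alpha(\Pi)\ge\Bigl(1-\frac{1-\gamma^2+\varepsilon}{0.99}\Bigr)n .
\]
\end{lemma}

\begin{proof}
Set $x_r=p(v')$ for each row of type $(z,v')$, and $y_c=p(v)$ for each column of type $(z',v)$. Call a draw \emph{correct} if $p(v)\in I_{z,a}$ and $p(v')\in I_{z',b}$. Two correct tokens of the same row have the same ruler $z$, so the one with the smaller mark $a$ has the smaller coordinate $y_c$. Columns are symmetric. Hence the correct tokens form a consistent set.

A draw is correct with probability at least $\gamma^2$, and $n_0\ge3/\varepsilon^2$. By Chebyshev's inequality, with probability at least $0.9$, at most $(1-\gamma^2+\varepsilon)n_0$ draws are incorrect. We conclude with Property~\ref{prop:space}.
\end{proof}

For a blind system, we want to exclude consistent sets of more than $O(Km)$ tokens by a union bound. We can afford $e^{O(Km)}$ events, which is far fewer than the number of ways to order the lines. We therefore replace coordinates by a coarser description. For a mark $a$, let $\bar a=\lceil a/K^2\rceil\in[K]$. Let $\nu$ be the distribution of $(r,c)$ in a draw conditioned on $a=b=1$.

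\begin{definition}[Sketch]
A \emph{sketch} assigns to each line $\ell$ two integers $\lo(\ell)\le\hi(\ell)$ in $[H]$ and two nondecreasing functions $g_\ell^-\le g_\ell^+$ from $[H]$ to $[K]$. A draw $(r,c,a,b)$ \emph{fits} the sketch if
\[
g_r^-(\lo(c))\le\bar a\le g_r^+(\hi(c))
\qquad\text{and}\qquad
g_c^-(\lo(r))\le\bar b\le g_c^+(\hi(r)).
\]
Let $\wid_r(c)=g_r^+(\hi(c))-g_r^-(\lo(c))+1$, and define $\wid_c(r)$ symmetrically. The sketch is \emph{narrow} if $\E_{(r,c)\sim\nu}[\wid_r(c)\wid_c(r)]\le16$.
\end{definition}

\begin{lemma}
\label{lem:fit}
If the ruler system is $\delta$-blind, a draw fits a given narrow sketch with probability at most $16/K^2+2\delta$.
\end{lemma}

\begin{proof}
Choose in advance, for each type $\sigma$, a uniform row $r_\sigma$ and a uniform column $c_\sigma$ of this type, all independently. Using these representatives in a draw does not change its distribution. Fix the representatives and the marks $a,b$. Let $\Phi(z,v,z',v')$ be the indicator that $(r_{(z,v')},c_{(z',v)},a,b)$ fits the sketch.

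Fix $z'$. To each $v\in V$, with $c=c_{(z',v)}$, associate the four numbers
\[
\lo(c),\qquad-\hi(c),\qquad-|\{j:g_c^-(j)\le\bar b\}|,\qquad|\{j:g_c^+(j)<\bar b\}|.
\]
Sorting $V$ by each of them, with ties broken arbitrarily, gives four linear orders that depend neither on $z$ nor on $v'$. The functions of a sketch are nondecreasing. So, for a fixed row $r$, the four inequalities that define fitting are equivalent to upper bounds on these four numbers. For all $z$ and $v'$, the set $\{v:\Phi=1\}$ is thus a corner.

The ruler $z$ is independent of $(z',v')$. By blindness, drawing $v$ from $\mu_{z,1}$ instead of $\mu_{z,a}$ changes $\E\Phi$ by at most $\delta$. After this change, $z'$ is still independent of $(z,v)$. By the symmetric argument, drawing $v'$ from $\mu_{z',1}$ instead of $\mu_{z',b}$ changes $\E\Phi$ by at most $\delta$ again.

We now average over the representatives and the marks. In the modified experiment, $(r,c)$ has distribution $\nu$ and is independent of $(\bar a,\bar b)$, which is uniform in $[K]^2$. The probability of fitting is then $\E_\nu[\wid_r(c)\wid_c(r)]/K^2\le16/K^2$.
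\end{proof}

To obtain a small family of sketches, we use the classical bound on the bracketing entropy of monotone functions, which goes back to Birman and Solomjak~\cite{BS}.

\begin{fact}[{\cite[Theorem~2.7.5]{VW}}]
\label{fact:brackets}
There is an absolute constant $C_0$ such that, for all $H$, $K$ and every probability measure $\varphi$ on $[H]$, there is a family $\mathcal B(\varphi)$ of at most $e^{C_0K}$ pairs $g^-\le g^+$ of nondecreasing functions from $[H]$ to $[K]$ with two properties. Each pair satisfies $\E_\varphi(g^+-g^-)^2\le1$. Each nondecreasing $g:[H]\to[K]$ satisfies $g^-\le g\le g^+$ for some pair.
\end{fact}

The cited theorem covers the monotone functions with values in $[0,1]$ by $e^{C_0K}$ brackets of width at most $1/K$ in $L^2(\varphi)$. To get the form above, apply it to the functions $g/K$, and replace the two ends of each bracket by the pointwise minimum and maximum of those functions $g/K$ that it contains.

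\begin{lemma}
\label{lem:sketch}
Let $C_1=10+4C_0$. There is a family of at most $e^{C_1Km}$ narrow sketches, independent of the draws, with the following property: for every outcome $\Pi$ and every consistent set $S$ of $\Pi$, some sketch of the family is fitted by all tokens of $S$.
\end{lemma}

\begin{proof}
We build a sketch from $S$, check that it is narrow, and then count the sketches that can arise.

\medskip\noindent\emph{Construction.}
Take pairwise distinct coordinates for all lines, satisfying Definition~\ref{def:consistent} for $S$. Sort the columns of each type by $y_c$ and cut them into $K^2$ consecutive \emph{groups} of equal size. This is possible because $K^2$ divides $m_\sigma$. The least and greatest coordinates of the groups form a set of at most $H$ numbers, which we complete to a sequence $Y_1<\dots<Y_H$. For a column $c$, let $\lo(c)$ and $\hi(c)$ be the indices of the least and greatest coordinates of its group.

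For a row $r$ and $j\in[H]$, let $G_r(j)$ be the largest $\bar a$ among the tokens $(r,c,a,b)\in S$ with $y_c\le Y_j$, or $1$ if there is none. The function $G_r$ is nondecreasing. On the tokens of $S$ in $r$, the mark $a$ increases with $y_c$. So each of them satisfies
\[
G_r(\lo(c))\le\bar a\le G_r(\hi(c)).
\]
Let $\varphi_r$ be the average of the distributions of $\lo(c)$ and of $\hi(c)$ under $\nu$ conditioned on $r$. If $r$ has probability zero, let $\varphi_r$ be uniform. Choose $(g_r^-,g_r^+)\in\mathcal B(\varphi_r)$ with $g_r^-\le G_r\le g_r^+$. Exchanging rows and columns defines $\lo(r)$, $\hi(r)$ and $g_c^\pm$. All tokens of $S$ fit the resulting sketch.

\medskip\noindent\emph{Narrowness.}
Condition $\nu$ on a row $r$, and write $d=g_r^+-g_r^-$. Then
\[
\wid_r(c)\le1+\bigl(G_r(\hi(c))-G_r(\lo(c))\bigr)+\bigl(d(\hi(c))+d(\lo(c))\bigr).
\]
The groups of one type occupy disjoint ranges of coordinates. So the differences $G_r(\hi(c))-G_r(\lo(c))$, taken once per group, have sum at most $K$ over one type, and their squares have sum at most $K^2$. Given its type, $c$ lies in a uniform group among $K^2$. The second term thus has $L^2$ norm at most $1$. The third term has mean square at most $4\,\E_{\varphi_r}d^2\le4$. Hence $\E_\nu\wid_r(c)^2\le(1+1+2)^2=16$. The same holds for $\wid_c(r)$, and the Cauchy--Schwarz inequality shows that the sketch is narrow.

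\medskip\noindent\emph{Counting.}
Each of the at most $4m$ lines belongs to one of the $K^2$ groups of its type, which gives at most $K^{8m}$ choices. Rows and columns together form $H$ groups, so there are at most $H^{2H}\le e^{2m}$ choices for their values of $\lo$ and $\hi$. These choices determine all the measures $\varphi_\ell$. There remain at most $e^{4C_0Km}$ choices for the functions. The product is at most $e^{C_1Km}$.
\end{proof}

\begin{lemma}
\label{lem:sound}
There is an absolute constant $C_2$ such that, if the ruler system is $K^{-2}$-blind, then $\alpha(\Pi)\le C_2\,n/K^2$ with probability at least $0.8$.
\end{lemma}

\begin{proof}
Let $X$ be the number of draws that fit a fixed narrow sketch. By Lemma~\ref{lem:fit}, $X$ is binomial with mean at most $18n_0/K^2\le Km$. Thus $\E e^X\le e^{2Km}$, and
\[
\Pr[X\ge(C_1+3)Km]\le e^{-(C_1+1)Km}.
\]
By Lemma~\ref{lem:sketch} and a union bound, $\alpha(\Pi)\le(C_1+3)Km$ with probability at least $1-e^{-Km}\ge0.9$. Finally, $Km=3000\,n_0/K^2$, and we conclude with Property~\ref{prop:space}.
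\end{proof}

\subsection{Hardness of Approximation}

\begin{theorem}
\label{thm:hard}
There are absolute constants $C$ and $\Delta_0$ such that the following holds for every fixed $\Delta\ge\Delta_0$. Consider simple position spaces $\Pi$ with $n$ tokens and lines of length at most $\Delta$.
\begin{enumerate}
\item It is NP-hard, under randomized polynomial-time reductions with bounded error, to distinguish $\alpha(\Pi)\ge n/5$ from $\alpha(\Pi)\le Cn\Delta^{-2/3}$.
\item If the Unique Games Conjecture holds, the same is true with $(1-\varepsilon_0)n$ in place of $n/5$, for every fixed $\varepsilon_0\in(0,4/5]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C=4C_2$, and choose $\Delta_0$ such that $C\Delta_0^{-2/3}<1/5$. Let $K=\lfloor\Delta^{1/3}\rfloor\ge\Delta^{1/3}/2$. We use both constructions with $K^3\le\Delta$ marks. For a rational $\varepsilon\in(0,1)$ specified below, set $\rho=1-\varepsilon/2$, $M=\lceil2K^3/\varepsilon\rceil$ and $\delta=K^{-2}$. Take $D$ and $\eta$ from Lemma~\ref{lem:blind}, decreasing $\eta$ if necessary so that $\eta\le\varepsilon/2$ and Fact~\ref{fact:ug} applies. The alphabet $[R]$ is then given by Fact~\ref{fact:ug} or by the conjecture.

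Given a game $\mathcal G$, apply Construction~\ref{con:ruler} and then Construction~\ref{con:space}. All parameters are constants, so this takes polynomial time. Each conclusion below holds with probability at least $0.8$.
\begin{itemize}
\item Suppose $\val(\mathcal G)\le\eta$. By Lemmas~\ref{lem:blind} and~\ref{lem:sound}, $\alpha(\Pi)\le C_2n/K^2\le Cn\Delta^{-2/3}$.
\item For the first claim, take $\varepsilon=0.01$ and suppose $\val(\mathcal G)\ge\frac12-\eta$. By Property~\ref{prop:ordered}, the system is $\gamma$-ordered with $\gamma\ge(1-\varepsilon)\val(\mathcal G)\ge0.49$. Lemma~\ref{lem:complete} gives $\alpha(\Pi)\ge(1-0.77/0.99)n>n/5$.
\item For the second claim, take $\varepsilon\le\varepsilon_0/6$ and suppose $\val(\mathcal G)\ge1-\eta$. Then $\gamma^2\ge(1-\varepsilon)^4\ge1-4\varepsilon$. Lemma~\ref{lem:complete} gives $\alpha(\Pi)\ge(1-5\varepsilon/0.99)n\ge(1-\varepsilon_0)n$.\qedhere
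\end{itemize}
\end{proof}

A randomized algorithm has \emph{ratio} $A$ if it always returns a consistent set and the expected size of this set is at least $\alpha(\Pi)/A$.

\begin{corollary}
\textsc{Largest Consistent Subspace} has a randomized polynomial-time algorithm of ratio $144\,\Delta^{2/3}$. For $\Delta\ge\Delta_0$, it has none of ratio $\Delta^{2/3}/(10C)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower}. If $\alpha(\Pi)\ge n/5$, an algorithm with the second ratio returns a set of expected size at least $2Cn\Delta^{-2/3}$. The size then exceeds $Cn\Delta^{-2/3}$ with probability at least $C\Delta^{-2/3}$. A constant number of runs would distinguish the two cases of Theorem~\ref{thm:hard}.
\end{proof}

\section{Earlier Work: Connections and Differences}
\label{sec:related}

The paper~\cite{ADLS} treats exact consistency and exact pattern matching. We know of no earlier bound on consistent subspaces. This section describes the closest results in neighboring areas and the ideas we borrow from them.

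\subsection{Monotone Subsequences and Arrays}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are in the spirit of the Erd\H{o}s--Szekeres theorem~\cite{ES}. Its two-dimensional version, due to Fishburn and Graham~\cite{FG}, asks for a submatrix whose rows and columns are monotone. Better bounds were obtained by Buci\'c, Sudakov and Tran~\cite{BST} and by \c{C}i\c{c}eksiz, Jin, R\"aty and Tomon~\cite{CJRT}. In that problem, the order of the rows and columns is given and a complete submatrix is required. Here the lines may be reordered and any set of tokens may be kept, which leads to a polynomial answer.

The proof of Theorem~\ref{thm:upper} extends the usual first-moment bound for increasing subsequences of a random permutation. Algorithm~\ref{alg:partial} uses the alteration method, and the sum in Theorem~\ref{thm:lower} is an analogue of the Caro--Wei bound for independent sets.

\subsection{Ordering Constraint Satisfaction}

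Under the Unique Games Conjecture, Guruswami, Manokaran and Raghavendra~\cite{GMR} showed that a random order gives the best approximation ratio for \textsc{Maximum Acyclic Subgraph}, even on almost acyclic inputs. This was extended to all ordering constraints of fixed arity in~\cite{GHMRC}. Construction~\ref{con:ruler} and Lemma~\ref{lem:blind} follow the scheme of these papers: a gadget with many scales, the division of an order into blocks of small measure, and a bounded list of influential coordinates for an order. The decoding of labels from influences is that of~\cite{KKMO}. We give a full proof because we need to control four orders at once.

These results do not directly give Theorem~\ref{thm:hard}. They concern a single order, with independently scored constraints and no bound on the number of occurrences of a variable. In a position space, lines are short, the tokens of a line constrain one another, and a token counts only if it is well placed in both directions. The exponent $2/3$ comes from this interaction, which Construction~\ref{con:space} and Lemma~\ref{lem:fit} are designed to capture.

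\subsection{Constraint Satisfaction with Bounded Degree}

Reducing degrees by random sampling is a technique of Trevisan~\cite{Trevisan}. Lee and Manurangsi~\cite{LM} used it to prove that general binary constraint problems of degree $d$ are NP-hard to approximate within $\Omega(d)$ under randomized reductions. By Theorem~\ref{thm:lower}, such a linear bound cannot hold for position spaces unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The sampling argument takes a union bound over all assignments, so its cost grows with the alphabet. In our setting, a line has unboundedly many possible positions. Lemma~\ref{lem:sketch} replaces them by $O(\Delta^{1/3})$ bits per line. This is why Theorem~\ref{thm:hard} loses no logarithmic factor, and why $\varepsilon_0$ can tend to zero while $\Delta$ stays fixed.

\section{Conclusion}

We have measured how much of the R/C embedding theorem survives without consistency. In a simple position space with $n$ tokens and lines of length at most $\Delta$, one can always embed $\Omega(n^{2/3})$ tokens, and also a fraction $\Omega(\Delta^{-2/3})$ of them. Both guarantees are tight. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm improves the second one by more than a constant factor, even when a fifth of the tokens are consistent. If the Unique Games Conjecture also holds, this remains true when all but an arbitrarily small constant fraction of the tokens are consistent, although fully consistent spaces are embedded in linear time.

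Two questions remain open. When lines are unbounded, Theorem~\ref{thm:lower} gives the ratio $O(n^{1/3})$, and we have not proved a lower bound that is polynomial in $n$. It would also be interesting to make the examples of Theorem~\ref{thm:upper} explicit and the reduction deterministic.

\end{document}
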